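# In Hilbert space, ω-conditioned divided differences cannot always be replaced by uniformly continuous derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract**

Steffensen-type methods are commonly analysed under an ω-condition on the divided differences, which admits nondifferentiable operators. An older approach splits the operator into a smooth part and a small Lipschitz part, and iterates with the derivative of the smooth part. We prove that in $\ell_2$ the first approach does not reduce to the second. For every concave modulus ω, we construct an ω-conditioned operator whose close uniform approximations on the unit ball are all as irregular as ω allows, up to an absolute constant. We also construct a bi-Lipschitz operator $F$ for which the frozen multistep Steffensen method reduces the error by a prescribed factor near the solution of $F(x)=b$, for every $b$. For this operator, every Newton-like method whose linear operator is uniformly continuous in $x$ and independent of $b$ increases the error in one step, arbitrarily near some solution. For systems of $m$ equations in the Euclidean norm, we determine the best worst-case splitting up to absolute constants.

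**Keywords:** Steffensen-type methods, frozen divided differences, ω-conditions, nondifferentiable operators, smooth approximation.

**Mathematics Subject Classification:** 65J15, 65H10, 46T20, 41A65.

## 1 Introduction

Newton's method for an equation $F(x)=0$, where $F:D\subseteq X\to X$ and $D$ is a convex subset of a real Banach space $X$, requires the derivative of $F$. When the derivative is expensive or does not exist, a divided difference can take its place. Amat, Argyros, Busquier, Hernández-Verón and Martínez [2] study a family of $k$-step methods with a frozen divided difference. For the value $\alpha=-1$ of their parameter, it reads

$$
\begin{aligned}
x_n^{(0)}&=x_n,\qquad \Gamma_n=[x_n,x_n+F(x_n);F]^{-1},\\
x_n^{(i)}&=x_n^{(i-1)}-\Gamma_nF(x_n^{(i-1)}),\qquad i=1,\dots,k,\\
x_{n+1}&=x_n^{(k)}.
\end{aligned}\tag{1}
$$

Their analysis rests on the condition

$$\|[x,y;F]-[v,w;F]\|\le\omega(\|x-v\|,\|y-w\|).\tag{2}$$

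As Hernández and Rubio observed [6], this condition admits nondifferentiable operators when $\omega(0,0)>0$.

An older treatment of such operators [17, 18] assumes a *splitting* $F=G+H$, with $G'$ Lipschitz, or at least uniformly continuous, and with a small Lipschitz constant $\operatorname{Lip}(H)$. It then uses the Newton-like method

$$x_{n+1}=x_n-A(x_n)^{-1}F(x_n)\tag{3}$$

with $A=G'$. A splitting yields (2) with $\omega(0,0)\le2\operatorname{Lip}(H)$, and the usual examples of (2) arise in this way.

Our objective is to decide whether the converse holds, that is, whether (2) describes anything more than small Lipschitz perturbations of smooth operators. After characterizing the condition in reflexive spaces (Theorem 1), we obtain three answers.

* In $\ell_2$ the converse fails for every concave modulus that is not of Lipschitz type. For suitable $F$, no splitting with Lipschitz $G'$ improves on a linear $G$ by more than an absolute factor. If $\omega(0,0)>0$, however small, the same holds for uniformly continuous $G'$. An analogous obstruction exists for derivatives of every order (Theorem 2 and Corollary 1).
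* There is an operator on $\ell_2$ for which (1) contracts as strongly as we prescribe near the solution of $F(x)=b$, for all $b$. Yet no uniformly continuous $A$, independent of $b$, prevents (3) from increasing the error near some solution (Theorem 3).
* In Euclidean $\mathbb R^m$ the converse holds, at a price that we determine up to absolute constants. In the worst case, accepting the error that corresponds to a scale $\delta$ removes only the irregularity below the scale $\delta/\sqrt m$ (Theorem 4).

The closest earlier results belong to approximation theory. Bounded uniformly continuous real functions on a Hilbert space are uniform limits of functions with Lipschitz gradient [8], but not always of functions with uniformly continuous second derivative [12]. Lipschitz maps between Hilbert spaces need not be uniform limits of maps with uniformly continuous derivative [4, 15]. This does not decide our question, because it does not separate the error of approximation from $\omega(0,0)$. We need operators that are arbitrarily close to linear on all balls of some fixed radius and still cannot be smoothed. Naor [11] proved a related obstruction to extension from nets. Kornowski and Shamir [7] showed that smoothing real Lipschitz functions with polynomially many oracle calls loses about a factor $\sqrt m$; our lower bound places no restriction on how $G$ is found.

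Several of our tools are borrowed. Theorem 1 uses the linearization technique of Lindenstrauss [10]. The examples are sums of random ridge functions, as in [14], and we estimate them by separating large and small coefficients, as in [1]. The contrast between small coordinate sets and a trace on a random subspace is similar in spirit to [13]. The function $\varphi$ in Theorem 3, which is uncorrelated with a Gaussian variable although its square is not, follows an idea from single-index models [5].

Section 2 contains the results on splittings in Banach spaces. Section 3 treats the methods (1) and (3), and finite systems.

We write $U(v,\rho)$ and $\bar U(v,\rho)$ for open and closed balls. The space $\mathbb R^m$ is always Euclidean. For multilinear maps, $\|\cdot\|$ is the operator norm and $|\cdot|$ is the Hilbert–Schmidt norm. The letters $C,c$ denote positive constants that may change from line to line. They depend only on the order of differentiation, and never on the dimension or on ω.

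## 2 Splitting study for Banach spaces

A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(1)>0$. We allow $\omega(0)>0$. Every modulus satisfies

$$\omega(b)\min\{1,t/b\}\le\omega(t),\qquad b>0,\ t\ge0.\tag{4}$$

For a map $W$, define

$$\operatorname{osc}(W,t):=\sup\{\|W(x)-W(y)\|:\|x-y\|\le t\}.$$

If $W$ is defined only almost everywhere, the supremum is over the points where it is defined. On $D\times D$ we use the maximum of the two distances.

We consider the following conditions on $F:D\to X$.

**(C.1)** There is a map $[\cdot,\cdot;F]:D\times D\to L(X,X)$, called a divided difference, with $[x,y;F](x-y)=F(x)-F(y)$.

**(C.2)** This map satisfies $\operatorname{osc}([\cdot,\cdot;F],t)\le\omega(t)$ for all $t\ge0$.

**(C.3)** $F$ is Lipschitz and, whenever $x,y,x+h,y+h\in D$,
$$\|F(x+h)-F(x)-F(y+h)+F(y)\|\le\omega(\|x-y\|)\,\|h\|.$$

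Condition (C.2) is a case of (2). Conversely, on a bounded domain, (2) with a continuous nondecreasing function implies (C.2) for the concave envelope of $\omega(t,t)$ on $[0,\operatorname{diam}D]$. This envelope has the same value at $0$.

An operator $G$ of class $C^1$ has the divided difference

$$[x,y;G]=\int_0^1G'(y+\lambda(x-y))\,d\lambda,\qquad \operatorname{osc}([\cdot,\cdot;G],t)\le\operatorname{osc}(G',t).\tag{5}$$

In the other direction, every divided difference satisfies

$$G(x+h)-G(x)-G(y+h)+G(y)=([x+h,x;G]-[y+h,y;G])h.\tag{6}$$

A Lipschitz operator on an open subset of $\mathbb R^m$ is differentiable almost everywhere, and letting $h\to0$ in (6) gives

$$\operatorname{osc}(G',t)\le\operatorname{osc}([\cdot,\cdot;G],t).\tag{7}$$

We first describe the class under study without reference to a particular divided difference.

**Theorem 1** *Let $X$ be reflexive, $D=U(0,1)$, and let ω be a modulus. Then $F$ satisfies (C.1)–(C.2) for some divided difference if and only if it satisfies (C.3).*

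**Proof.** Under (C.1)–(C.2), the divided differences are bounded by $\|[0,0;F]\|+\omega(1)$. Hence $F$ is Lipschitz, and (6) gives (C.3).

Assume (C.3). For each nonzero finite-dimensional subspace $E$, take a random vector $Z_E$ with a smooth density compactly supported in $D\cap E$. For $0<\eta<1$, put

$$F_{E,\eta}(x)=(1-\eta)^{-1}\,\mathbb E\,F((1-\eta)x+\eta Z_E),\qquad x\in D\cap E.$$

This map is $C^1$, has Lipschitz constant at most $\operatorname{Lip}(F)$, and satisfies (C.3). Thus $\operatorname{osc}(F'_{E,\eta},t)\le\omega(t)$. Formula (5) gives it a divided difference with values in $L(E,X)$, bounded by $\operatorname{Lip}(F)$ and satisfying (C.2).

Direct the pairs $(E,\eta)$ by increasing $E$ and decreasing $\eta$, and fix an ultrafilter containing all tails. For $x,y\in D$ and $h\in X$, let $[x,y;F]h$ be the weak limit of $[x,y;F_{E,\eta}]h$ along it. The limit exists by reflexivity, and it is linear and bounded in $h$. Since $F_{E,\eta}(x)\to F(x)$, we obtain (C.1). Weak lower semicontinuity of the norm gives (C.2). □

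To study splittings we need three lemmas. The first concerns an averaging operator. Given $\rho>0$, put $\tau=\rho/\sqrt m$ and $Y=\tau(Y_1,\dots,Y_m)$, where the $Y_i$ are independent with density $\cos^2(\pi t/2)$ on $[-1,1]$. Then $\|Y\|\le\rho$. Define

$$MW(x):=\mathbb E\,W(x+Y).$$

**Lemma 1** *Let $W$ be bounded and measurable on a neighbourhood of $\bar U(x,2\rho)\subset\mathbb R^m$, with values in a finite-dimensional normed space. Then $MW$ is $C^1$ near $x$ and*

$$\|(MW)'(x)\|\le\frac5\tau\operatorname{osc}(W,\tau).\tag{8}$$

*If the target space is Euclidean, then also*

$$|(MW)'(x)|\le\frac\pi\tau\sup\|W\|.\tag{9}$$

**Proof.** The density of $Y$ is $C^1$ with compact support. Differentiating it gives

$$(MW)'(x)v=\frac\pi\tau\,\mathbb E\big[W(x+Y)\langle\ell,v\rangle\big],\qquad \ell_i=\tan(\pi Y_i/2).$$

The variables $\ell_i$ are orthonormal, so (9) is Bessel's inequality.

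For a unit vector $v$, let $p(t)=MW(x+tv)$, $0\le t\le\tau$. Then

$$p'(0)=\frac{p(\tau)-p(0)}\tau+\frac1\tau\int_0^\tau(p'(0)-p'(t))\,dt.$$

The first term has norm at most $\operatorname{osc}(W,\tau)/\tau$. Since $\mathbb E|\langle\ell,v\rangle|\le1$, the integrand has norm at most $\pi\operatorname{osc}(W,\tau)/\tau$. This proves (8). □

For an integer $s\ge1$, fix a $1/(2s)$-net $\Lambda$ of the unit sphere of $\mathbb R^m$ with at most $(4s+1)^m$ points.

**Lemma 2** *Let $N\ge m$, and let $g_1,\dots,g_N$ be independent and uniform in $\{-1,1\}^m$. Put $J_u=\{j:\langle g_j,u\rangle^{2s}\le N/m\}$. With probability at least $3/4$, every $u\in\Lambda$ satisfies*

$$\sum_{j\notin J_u}\langle g_j,u\rangle^2\le Cm,\qquad \sum_{j\in J_u}\langle g_j,u\rangle^{2s+2}\le CN,\tag{10}$$

*where $C$ depends only on $s$.*

**Proof.** Fix $u$, and put $\xi_j=\langle g_j,u\rangle$ and $V_j=\frac14\min\{\xi_j^2,(m/N)\xi_j^{2s+2}\}$. Hoeffding's inequality gives $\mathbb P(|\xi_j|>t)\le2e^{-t^2/2}$. Therefore

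$$\mathbb E e^{V_j}\le1+\mathbb E\,V_je^{V_j}\le1+\frac mN\,\mathbb E\,\xi_j^{2s+2}e^{\xi_j^2/4}\le e^{Cm/N}.$$

By independence and Markov's inequality, $\mathbb P(\sum_jV_j>(C+\lambda)m)\le e^{-\lambda m}$. Take $\lambda=\log(16s+4)$ and sum over $u\in\Lambda$. □

The next lemma provides the basic operator. Its $r$-th derivative varies by about $a$ over the very short distance $m^{-1/2}$, and no small perturbation removes this variation.

**Lemma 3** *Let $r,m\ge1$ and $m^{-1/2}\le a\le1$. There is a $C^\infty$ gradient operator $\Phi:\mathbb R^m\to\mathbb R^m$, with $\Phi(0)=0$ and $\|\Phi^{(i)}\|\le C$ for $0\le i\le r$, such that*

$$\operatorname{osc}(\Phi^{(r)},t)\le C\big(a\min\{1,\sqrt m\,t\}+\min\{1,t\}\big).\tag{11}$$

*Moreover, every $G:U(0,1)\to\mathbb R^m$ with $G^{(r-1)}$ Lipschitz satisfies*

$$\sup_{U(0,1)}\|\Phi-G\|+\frac1a\operatorname{osc}(G^{(r)},m^{-1/2})\ge c.\tag{12}$$

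**Proof.** Put $s=r+1$ and $N=\lceil m^r/a^2\rceil\ge m$, so that

$$a/\sqrt2\le m^{r/2}N^{-1/2}\le a.\tag{13}$$

Fix vectors $g_j$ satisfying (10). Let $\phi$ be the function among $\pm\sin,\pm\cos$ for which $\phi^{(s)}=\sin$. Define

$$f_0(x)=\frac1{\sqrt{Nm}}\sum_{j=1}^N\sigma_j\,\phi(\langle g_j,x\rangle),$$

with signs $\sigma_j$ to be chosen.

*Choice of the signs.* Take the signs independent and uniform. For $d\in\mathbb R^N$, put

$$R_d=\sup_{\|x\|\le2}\Big|\sum_j\sigma_jd_j\cos\langle g_j,x\rangle\Big|.$$

The contraction principle [9, Theorem 4.12] states that

$$\mathbb E\sup_{t\in Q}\Big|\sum_j\sigma_j\psi_j(t_j)\Big|\le2\,\mathbb E\sup_{t\in Q}\Big|\sum_j\sigma_jt_j\Big|$$

for bounded $Q\subset\mathbb R^N$ and $1$-Lipschitz functions $\psi_j$ vanishing at $0$. We apply it with $t_j=d_j\langle g_j,x\rangle$ and $\psi_j(t)=d_j(\cos(t/d_j)-1)$, omitting the indices with $d_j=0$. This gives

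$$\mathbb E R_d\le\|d\|+4\,\mathbb E\Big\|\sum_j\sigma_jd_jg_j\Big\|\le5\sqrt m\,\|d\|.$$

Changing $\sigma_j$ changes $R_d$ by at most $2|d_j|$. By the bounded differences inequality,

$$\mathbb P\big(R_d>(5\sqrt m+\lambda)\|d\|\big)\le e^{-\lambda^2/2}.$$

For $u,h\in\Lambda$, define $d=d(u,h)$ by $d_j=\langle g_j,u\rangle^s\langle g_j,h\rangle$ if $j\in J_u$, and $d_j=0$ otherwise. By (10),

$$\|d\|^2\le\frac Nm\sum_{j\notin J_h}\langle g_j,h\rangle^2+\sum_{j\in J_u\cap J_h}\big(\langle g_j,u\rangle^{2s+2}+\langle g_j,h\rangle^{2s+2}\big)\le CN.$$

There are at most $(4s+1)^{2m}$ pairs $(u,h)$. Taking $\lambda=C\sqrt m$, we find that with probability greater than $11/12$,

$$R_{d(u,h)}\le C\sqrt{Nm}\qquad\text{for all }u,h\in\Lambda.\tag{14}$$

Next, put $v_j=g_j/\sqrt m$ and $S=\sum_j\sigma_jv_j^{\otimes(s+1)}$. The summands have Hilbert–Schmidt norm one, so $\mathbb E|S|^2=N$ and $\mathbb E|S|^4\le3N^2$. By the Paley–Zygmund inequality, with probability at least $1/12$,

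$$|S|^2\ge N/2.\tag{15}$$

We fix signs satisfying both (14) and (15).

*Proof of (11).* For $u\in\Lambda$, write

$$f_0^{(s)}(x)u^s=\frac1{\sqrt{Nm}}\sum_j\sigma_j\langle g_j,u\rangle^s\sin\langle g_j,x\rangle=P_u(x)+Q_u(x),$$

where $P_u$ contains the terms with $j\in J_u$. By (14), $|P_u'(x)h|\le C$ for $h\in\Lambda$ and $\|x\|\le2$. Hence $P_u$ is $C$-Lipschitz on $\bar U(0,2)$.

Since $s\ge2$, (10) gives $\sum_{j\notin J_u}|\langle g_j,u\rangle|^s\le Cm^{s/2}$. Using $\|g_j\|=\sqrt m$ and (13), we get

$$|Q_u(x)-Q_u(y)|\le Ca\min\{1,\sqrt m\,\|x-y\|\}.$$

A symmetric $s$-linear form $B$ on a Hilbert space satisfies $\|B\|=\sup_{\|u\|=1}|Bu^s|$ [3]. Consequently $\|B\|\le2\max_{u\in\Lambda}|Bu^s|$. It follows that, on $\bar U(0,2)$, the oscillation of $f_0^{(s)}$ is bounded by the right side of (11).

Let $f_1$ be $f_0$ minus its Taylor polynomial of degree $s$ at $0$. The derivatives of $f_1$ of orders $0,\dots,s$ are then bounded by $C$ on $\bar U(0,2)$. Fix a smooth function $\chi$ equal to $1$ on $[0,1]$ and to $0$ on $[3,\infty)$, and set

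$$f(x)=\chi(\|x\|^2)f_1(x),\qquad \Phi=\nabla f.$$

The derivatives of $\chi(\|x\|^2)$ have operator norms bounded independently of $m$. By Leibniz's rule, $\Phi(0)=0$ and $\|\Phi^{(i)}\|\le C$ for $i\le r$. Also, $f^{(s)}$ is the sum of $\chi(\|x\|^2)f_1^{(s)}$ and a $C$-Lipschitz map. This proves (11) on $\bar U(0,2)$. It then holds everywhere, because $f^{(s)}$ is unchanged by composition with the $1$-Lipschitz projection onto that ball.

*Proof of (12).* Use the operator $M$ with $\rho=1/(4s)$. For a bounded continuous $G$ on $U(0,1)$, put $W_0=G$ and $W_{i+1}=(MW_i)'$, and define

$$\mathcal T(G)=W_s(0).$$

This is a tensor of order $s+1$ that depends linearly on $G$. Since $2s\rho<1$, Lemma 1 applies at each stage. Applying (9) $s$ times gives

$$|\mathcal T(\Phi-G)|\le Cm^{s/2}\sup_{U(0,1)}\|\Phi-G\|.\tag{16}$$

Averaging commutes with differentiation. For $G$ as in the statement, $\mathcal T(G)$ is therefore an average of values of $(MG^{(r)})'$, and (8) gives

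$$\|\mathcal T(G)\|\le C\sqrt m\,\operatorname{osc}(G^{(r)},m^{-1/2}).\tag{17}$$

On $U(0,1)$ we have $\Phi^{(s)}=f_0^{(s+1)}$. Hence

$$\mathcal T(\Phi)=\kappa\,m^{s/2}N^{-1/2}S,\qquad \kappa=\mathbb E\cos\langle g_j,\widetilde Y\rangle,$$

where $\widetilde Y$ is a sum of $s$ independent copies of $Y$. By symmetry $\kappa$ does not depend on $j$, and $\kappa\ge1-s\rho^2/2\ge1/2$.

Now take the Hilbert–Schmidt product with $S$. Since $S$ is a sum of $N$ elementary tensors of norm one, $|\langle\mathcal T(G),S\rangle|\le N\|\mathcal T(G)\|$. Thus (16) and (17) give

$$\tfrac12m^{s/2}N^{-1/2}|S|^2\le Cm^{s/2}|S|\sup_{U(0,1)}\|\Phi-G\|+CN\sqrt m\,\operatorname{osc}(G^{(r)},m^{-1/2}).$$

Dividing by $m^{s/2}|S|$ and using (13) and (15), we obtain (12). □

We can now prove the main result of this section.

**Theorem 2** *Let $X=\ell_2$, $D=U(0,1)$, and let ω be any modulus.*

*(a) There is a gradient operator $F$ satisfying (C.1)–(C.2) on $X$ with the following property. If $G:D\to X$ and $\sup_D\|F-G\|\le c\,\omega(1)$, then every divided difference of $G$ satisfies*

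$$\operatorname{osc}([\cdot,\cdot;G],t)\ge c\,\omega(t),\qquad 0<t\le1.$$

*Here $c>0$ is an absolute constant.*

*(b) Suppose that $\omega(0)=0$, and let $r\ge1$. There is a gradient operator $F\in C^r(X,X)$, with $\operatorname{osc}(F^{(r)},t)\le\omega(t)$, such that every $G\in C^r(D,X)$ with $\sup_D\|F-G\|\le c\,\omega(1)$ satisfies*

$$\operatorname{osc}(G^{(r)},t)\ge c\,\omega(t),\qquad 0<t\le1.$$

*Here $c>0$ depends only on $r$.*

**Proof.** In case (a), take $r=1$. For each $m$, put $a_m=\omega(m^{-1/2})/\omega(1)$. By (4), $m^{-1/2}\le a_m\le1$. Let $\Phi_m$ be the operator of Lemma 3 with $a=a_m$. By (4) and (11), there is $c_0>0$ such that $F_m=c_0\omega(1)\Phi_m$ satisfies

$$\operatorname{osc}(F_m^{(r)},t)\le\omega(t)\qquad\text{for all }m\text{ and }t.$$

Identify $X$ with the orthogonal sum of the spaces $\mathbb R^m$, and put $F((x_m)_m)=(F_m(x_m))_m$. The $F_m$ are uniformly Lipschitz and vanish at $0$, so $F$ maps $X$ into $X$. It is the gradient of the sum of their potentials, each normalized to vanish at $0$.

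The norm of a block-diagonal multilinear map into $X$ is the supremum of the norms of its blocks. In case (a), applying (5) in each block therefore gives (C.1)–(C.2). In case (b), the derivatives of the $F_m$ up to order $r$ are uniformly bounded and uniformly equicontinuous. Hence $F$ is $C^r$, its derivatives are computed blockwise, and $\operatorname{osc}(F^{(r)},t)\le\omega(t)$.

Let $\widetilde\omega(t)$ be the oscillation that we must bound from below. We may assume that it is finite for some $t>0$. Since $D$ is bounded and convex, the divided difference in (a), or $G^{(r)}$ in (b), is then bounded. So $G^{(r-1)}$ is Lipschitz.

Restrict $G$ to the $m$-th block, project its values onto that block, and divide by $c_0\omega(1)$. Applying (12), together with (7) in case (a), we obtain

$$\frac{\sup_D\|F-G\|}{\omega(1)}+\frac{\widetilde\omega(m^{-1/2})}{\omega(m^{-1/2})}\ge c_1\qquad\text{for every }m,$$

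where $c_1>0$ depends only on $r$. Take $c=c_1/4$. Given $0<t\le1$, choose $m=\lceil t^{-2}\rceil$, so that $t/2\le m^{-1/2}\le t$. Then

$$\widetilde\omega(t)\ge\widetilde\omega(m^{-1/2})\ge\frac{c_1}2\,\omega(t/2)\ge c\,\omega(t).\qquad\square$$

For splittings, this has the following consequence.

**Corollary 1** *Let $F$ be the operator of Theorem 2(a), and let $F=G+H$ on $D$ with $G$ of class $C^1$. Suppose that either*

* *$\omega(0)>0$ and $G'$ is uniformly continuous, or*
* *$\omega(t)/t\to\infty$ as $t\to0$ and $G'$ is Lipschitz.*

*Then $\operatorname{Lip}(H)>c\,\omega(1)$.*

**Proof.** Otherwise $G+H(0)$ is within $c\,\omega(1)$ of $F$ on $D$. By Theorem 2(a) and (5), $\operatorname{osc}(G',t)\ge c\,\omega(t)$ for $0<t\le1$. Under either hypothesis this fails for small $t$. □

**Remark 1** The linear choice $G(x)=[0,0;F]x$ always gives $\operatorname{Lip}(H)\le\omega(1)$ on $D$. Thus, for this operator, none of the splittings in Corollary 1 improves by more than an absolute factor on freezing a single divided difference.

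Apart from the gradient property, Theorem 2 and Corollary 1 extend to every Banach space with a complemented copy of $\ell_2$, such as $L^p[0,1]$ for $1<p<\infty$. The constants then depend on the space. Indeed, take bounded linear maps $J:\ell_2\to X$ and $P:X\to\ell_2$ with $PJ=I$ and $\|J\|\le1$. Use a small multiple of $JFP$, and apply the theorem to the corresponding multiple of $PGJ$.

## 3 Application for iterative methods and nonlinear systems

We now compare the methods (1) and (3) directly, and then consider systems of $m$ equations.

### 3.1 Error estimate for the multistep method

We recall a standard estimate. Suppose that $F$ satisfies (C.1)–(C.2) on $X$, that $F(x^*)=0$, and that

$$\|[x,y;F]\|\le\theta,\qquad \|[x,y;F]^{-1}\|\le\gamma\qquad\text{for all }x,y,$$

with $\theta\ge1$. Put $e_n=\|x_n-x^*\|$. For any $z$,

$$z-\Gamma_nF(z)-x^*=\Gamma_n\big([x_n,x_n+F(x_n);F]-[z,x^*;F]\big)(z-x^*).$$

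If $\|z-x^*\|\le e_n$, the two pairs of nodes are at distance at most $2\theta e_n$. By induction over the substeps of (1),

$$e_{n+1}\le\big(\gamma\,\omega(2\theta e_n)\big)^k e_n\qquad\text{whenever }\gamma\,\omega(2\theta e_n)\le1.\tag{18}$$

### 3.2 Comparison with Newton-like methods

In the next result, $A$ need not be a derivative. It may include any fixed damping or linear preconditioning.

**Theorem 3** *There is an absolute constant $C_0\ge1$ with the following property. For every $0<\varepsilon<1/(2C_0)$, there is a bijection $F$ of $X=\ell_2$ satisfying (C.1)–(C.2) with*

$$\omega(t)=\varepsilon+C_0\sqrt t,\qquad \|[x,y;F]\|\le C_0,\qquad\|[x,y;F]^{-1}\|\le C_0,$$

*for which the following statements hold.*

*(a) For every $x^*\in X$, method (1) applied to $F(x)-F(x^*)=0$, with $\|x_0-x^*\|\le\varepsilon^2/(2C_0^3)$, satisfies*

$$\|x_{n+1}-x^*\|\le(2C_0\varepsilon)^k\|x_n-x^*\|,\qquad n\ge0.$$

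*(b) Let $A:U(0,2)\to L(X,X)$ be uniformly continuous with invertible values. Then there are $x^*\in U(0,2)$ and a unit vector $u$ such that method (3), applied to $F(x)-F(x^*)=0$ with $x_0=x^*+tu$, satisfies*

$$\lim_{t\to0}\frac{\|x_1-x^*\|}{\|x_0-x^*\|}>1.$$

**Proof.** Let $Z$ be a standard Gaussian variable. Choose a nonzero $\varphi\in C^\infty(\mathbb R)$, compactly supported in $(0,\infty)$, with $\mathbb E\,Z\varphi(Z)=0$. Normalize it so that $\mathbb E\,Z\varphi(Z)^2=1$. By Gaussian integration by parts, the bounded functions $\beta_1=1-(\varphi^2)'$ and $\beta_2=\varphi'$ satisfy

$$\mathbb E\,\beta_1(Z)=\mathbb E\,\beta_2(Z)=0.\tag{19}$$

Fix also a smooth, compactly supported $\psi$ with $\psi(t)=t^2$ on the range of $\varphi$.

*Construction of $F$.* Let $K$ be a large integer. For each $m$, put $N=Km$. Let $T$ be the $N\times m$ matrix with rows $t_j=g_j/\sqrt N$, where the $g_j$ are as in Lemma 2 with $s=1$.

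By [16, Theorem 4.6.1], with probability at least $1-2e^{-4}$, all singular values of $T$ are within $C(\sqrt m+2)/\sqrt N$ of $1$. If $K$ exceeds an absolute constant, we can therefore fix the $g_j$ so that (10) holds and these singular values lie in $[1/2,2]$.

Let $\Delta=\operatorname{diag}(b_j)$ and $u\in\Lambda$. By (10) and the Cauchy–Schwarz inequality,

$$\|\Delta Tu\|^2=\frac1N\sum_jb_j^2\langle g_j,u\rangle^2\le\frac CK\max_jb_j^2+C\Big(\frac1N\sum_jb_j^4\Big)^{1/2}.\tag{20}$$

Since $\Lambda$ is a $1/2$-net, the same bound, with a larger $C$, holds for $\|\Delta T\|^2=\|T^*\Delta\|^2$.

For $\zeta\in\{\varphi,\psi\}$, define $\zeta_N:\mathbb R^N\to\mathbb R^N$ by $\zeta_N(p)_j=N^{-1/2}\zeta(\sqrt Np_j)$. Its divided difference (5) is the diagonal matrix of the ordinary scalar divided differences. If both nodes move by at most $t$, this matrix changes by some $\Delta=\operatorname{diag}(b_j)$ with

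$$\max_j|b_j|\le C,\qquad \frac1N\sum_jb_j^2\le Ct^2.$$

For such a change, (20) gives

$$\|\Delta T\|=\|T^*\Delta\|\le C(K^{-1/2}+\sqrt t).\tag{21}$$

On $\mathbb R^m\times\mathbb R^N$, consider the bijections

$$S_1(y,z)=(y,\ z+\varphi_N(Ty)),\qquad S_2(y,z)=(T^*Ty-T^*\psi_N(z),\ z).$$

Both fix $0$. At the nodes $(y,z)$ and $(y',z')$, they have the divided differences

$$\begin{pmatrix}I&0\\ {[Ty,Ty';\varphi_N]}\,T&I\end{pmatrix},\qquad \begin{pmatrix}T^*T&-T^*[z,z';\psi_N]\\0&I\end{pmatrix}.$$

These matrices and their inverses are bounded by an absolute constant, and their oscillations are bounded by (21). Put

$$F_m=S_2\circ S_1,\qquad [x,x';F_m]=[S_1x,S_1x';S_2]\,[x,x';S_1].$$

For an absolute $C_0\ge1$, this divided difference and its inverse are bounded by $C_0$, and its oscillation is at most $C_0(K^{-1/2}+\sqrt t)$. Fix $K$, independently of $m$, so that $C_0K^{-1/2}\le\varepsilon$.

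Identify $X$ with the orthogonal sum of the spaces $\mathbb R^m\times\mathbb R^{Km}$, and define $F$ and its divided difference blockwise. The $F_m$ are uniformly bi-Lipschitz and fix $0$, so $F$ is a bijection with the stated bounds. By dominated convergence, $F$ has the Gateaux derivative $F'(x)=[x,x;F]$ at every point.

*Proof of (a).* Apply (18) with $\theta=\gamma=C_0$. If $e_n\le\varepsilon^2/(2C_0^3)$, then $\gamma\,\omega(2\theta e_n)\le2C_0\varepsilon<1$. The assertion follows by induction.

*Proof of (b).* Put $B(x)=A(x)^{-1}$, which is continuous in $x$. The limit in (b) equals $\|u-B(x^*)F'(x^*)u\|$. Suppose that the assertion fails, so that

$$\|I-B(x)F'(x)\|\le1\qquad\text{on }U(0,2).$$

Then $\|B(x)\|\le2C_0$, and hence $B$ is uniformly continuous. Also, $A$ is bounded, being uniformly continuous on a ball. Thus there is $\mu>0$ such that, for all $x\in U(0,2)$ and $u\in X$,

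$$\langle B(x)F'(x)u,u\rangle\ge\tfrac12\|B(x)F'(x)u\|^2\ge\mu\|u\|^2.\tag{22}$$

For $y\in\mathbb R^m$, let $\hat y$ be its projection onto $\bar U(0,3/2)$. Regard $(\hat y,0)$ as a point of the $m$-th block, and let $B_m(y)$ be the compression of $B(\hat y,0)$ to that block. Denoting coordinate vectors by $\mathbf e_i$, define

$$q_m(y)=\frac1m\sum_{i=1}^m\big\langle B_m(y)F_m'(y,0)(\mathbf e_i,0),\,(\mathbf e_i,0)\big\rangle.$$

We have $|q_m|\le2C_0^2$ everywhere, and $q_m(y)\ge\mu$ for $\|y\|\le3/2$ by (22). Let $y$ be centred Gaussian with covariance $I/m$. Since $\mathbb P(\|y\|>3/2)\to0$,

$$\liminf_{m\to\infty}\mathbb E\,q_m(y)\ge\mu.\tag{23}$$

We now estimate this expectation in another way. Each $Z_j=\langle g_j,y\rangle$ is a standard Gaussian variable. Since $\psi\circ\varphi=\varphi^2$, differentiating $F_m(y,0)$ gives

$$F_m'(y,0)(v,0)=\sum_{j=1}^N\langle t_j,v\rangle\,\big(\beta_1(Z_j)t_j,\ \beta_2(Z_j)\mathbf e_j\big).$$

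Consequently,

$$q_m(y)=\frac1m\sum_{j=1}^N\Big\langle B_m(y)\big(\beta_1(Z_j)t_j,\ \beta_2(Z_j)\mathbf e_j\big),\,(t_j,0)\Big\rangle.$$

The vector $y^j=y-Z_jg_j/m$ is independent of $Z_j$, and $\|y-y^j\|=|Z_j|/\sqrt m$. If we replace $B_m(y)$ by $B_m(y^j)$ in the $j$-th term, its expectation becomes zero by (19). Since $\|t_j\|=K^{-1/2}$ and $N/m=K$, we conclude that

$$|\mathbb E\,q_m(y)|\le C\sqrt K\;\mathbb E\operatorname{osc}\big(B,|Z|/\sqrt m\big).$$

Here $K$ is fixed, and $B$ is bounded and uniformly continuous. The right side therefore tends to zero as $m\to\infty$, contradicting (23). □

**Remark 2** Part (b) excludes any estimate $\|x_{n+1}-x^*\|\le\|x_n-x^*\|$ valid near all these solutions. It does not assert that the iteration diverges.

Both restrictions on $A$ are needed. If $A$ may depend on the solution, the constant $[x^*,x^*;F]$ gives a local contraction. If $A$ need only be continuous, then for small $\varepsilon$ we obtain a local contraction by joining the operators $[x,x;F]$ with a fine partition of unity.

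### 3.3 The best splitting for systems of $m$ equations

For a modulus ω and $0<\delta\le1$, define

$$L_m(\delta):=\frac{\omega(\delta/\sqrt m)}{\delta/\sqrt m}.$$

**Theorem 4** *Let $D$ be the open Euclidean unit ball of $\mathbb R^m$, let ω be a modulus, and let $0<\delta\le1$.*

*(a) Every $F$ satisfying (C.1)–(C.2) on $D$ has a splitting $F=G+H$ with*

$$\operatorname{Lip}(H)\le\omega(\delta),\qquad \operatorname{Lip}(G')\le20\,L_m(\delta).$$

*(b) There is a $C^\infty$ gradient operator $F$, satisfying (C.1)–(C.2) on $\mathbb R^m$, such that every splitting $F=G+H$ on $D$ with $G'$ Lipschitz satisfies*

$$\frac{\operatorname{Lip}(H)}{\omega(\delta)}+\frac{\operatorname{Lip}(G')}{L_m(\delta)}\ge c,$$

*where $c>0$ is an absolute constant.*

**Proof.** (a) The operator $F$ is Lipschitz, and $\operatorname{osc}(F',t)\le\omega(t)$ by (7). Use $M$ with $\rho=\delta/4$, and put

$$G(x)=(1-\delta/2)^{-1}(MF)\big((1-\delta/2)x\big).$$

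Then $G'(x)=(MF')((1-\delta/2)x)$ is an average of $F'$ over points of $D$ within distance $\delta$ of $x$. Hence $\|F'-G'\|\le\omega(\delta)$ almost everywhere, and $\operatorname{Lip}(F-G)\le\omega(\delta)$. Moreover, $\bar U((1-\delta/2)x,2\rho)\subset D$. Thus (8), with $\tau=\delta/(4\sqrt m)$, gives

$$\|G''(x)\|\le5\,\omega(\tau)/\tau\le20\,L_m(\delta).$$

(b) Apply Lemma 3 with $r=1$ and $a=\omega(\delta/\sqrt m)/\omega(\delta)$, which lies in $[m^{-1/2},1]$ by (4). Put

$$F(x)=c_0\,\delta\,\omega(\delta)\,\Phi(x/\delta).$$

For a small absolute $c_0$, (4) and (11) give $\operatorname{osc}(F',t)\le\omega(t)$. So (C.1)–(C.2) follow from (5).

Given a splitting, define $\widehat G(x)=(G(\delta x)+H(0))/(c_0\delta\omega(\delta))$ on $D$. Then

$$\sup_D\|\Phi-\widehat G\|\le\frac{\operatorname{Lip}(H)}{c_0\,\omega(\delta)},\qquad \frac1a\operatorname{osc}(\widehat G',m^{-1/2})\le\frac{\operatorname{Lip}(G')}{c_0\,L_m(\delta)}.$$

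The assertion follows from (12). □

### 3.4 Examples

Let $L^*(m,\eta)$ be the infimum of the numbers $L$ such that every $F$ satisfying (C.1)–(C.2) on the unit ball of $\mathbb R^m$ has a splitting with $\operatorname{Lip}(H)\le\eta$ and $\operatorname{Lip}(G')\le L$.

For the Hölder condition $\omega(t)=t^p$, $0<p<1$, we apply Theorem 4 with $\delta$ of order $\eta^{1/p}$. For $0<\eta\le c$, it gives

$$L^*(m,\eta)\asymp m^{(1-p)/2}\,\eta^{-(1-p)/p},$$

with constants depending only on $p$.

For the usual nondifferentiable condition $\omega(t)=\varepsilon+t$, we take $\delta$ of order $\eta$. For $2\varepsilon\le\eta\le c$, we obtain

$$L^*(m,\eta)\asymp1+\frac{\varepsilon\sqrt m}{\eta},$$

with absolute constants.

To interpret the second formula, recall the standard estimate for (3) with $A=G'$:

$$e_{n+1}\le\|G'(x_n)^{-1}\|\Big(\operatorname{Lip}(H)+\tfrac12\operatorname{Lip}(G')\,e_n\Big)e_n.$$

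For the operator of Theorem 4(b), whichever splitting is used, the bracket can be at most $\eta$ only if

$$e_n\le\frac{C\eta^2}{\eta+\varepsilon\sqrt m}.$$

The corresponding factor $\omega(2\theta e_n)$ in (18) is at most $\eta$ as soon as $e_n\le\eta/(4\theta)$. Adding a fixed multiple of the identity to $F$ makes $\theta$ and $\gamma$ absolute constants, and affects neither (C.2) nor Theorem 4(b). Thus the ball on which this accuracy is guaranteed is independent of $m$ for method (1), whereas for every splitting its radius is $O(m^{-1/2})$.

The conservative system solved in [2] does not display this effect. Its nonlinearity acts on each unknown separately and can be smoothed as a function of one variable. Finally, our lower bounds rely on Euclidean structure. We have not determined the best splitting for the maximum norm or in $C[0,1]$.
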